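# When is nonlinear physics-informed machine learning a kernel method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression under a linear differential prior is known to be a kernel method. We determine for which nonlinear laws a kernel can still carry the physical information. For analytic systems of real principal type, of any order, in $d\ge3$ variables, and for targets of large enough Sobolev smoothness $s$, there are exactly two possibilities. If all solutions share the same characteristic cone, ridge regression with one fixed kernel converges at the rate $n^{-2s/(2s+d-1)}$, up to a logarithm. If the cone depends on the solution, then already on small domains no estimator linear in the responses beats $n^{-2s/(2s+d)}$, the rate available without physics. Selecting among polynomially many such estimators gains no power of $n$, although the faster rate is attainable by other means. Semilinear waves and minimal surfaces are on the first side, while inviscid Burgers and shallow water are on the second. A variant of the argument separates the Navier–Stokes equations from the Euler equations in the same way.

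## 1 Introduction

**Physics-informed machine learning.** Physics-informed machine learning (PIML) supplements data with a partial differential equation (PDE) satisfied by the target. Doumèche, Bach, Biau, and Boyer (2024) showed that a linear PDE can be absorbed into a reproducing kernel. The estimator is then linear in the responses, and the benefit of the physics can be read from the spectrum of the kernel. Their paper closes by asking whether this approach extends to nonlinear systems, such as polynomial ones.

**Hybrid modeling with a nonlinear law.** We observe $n$ independent copies of $(X,Y)$, where $Y=f^\star(X)+\varepsilon$ and $X\in\Omega\subset\mathbb R^d$. The target lies in a ball of $H^s(\Omega)$ and solves a known system $\mathscr D(f^\star)=0$, with unknown initial and boundary values. When $\mathscr D$ is nonlinear, the penalty $\|\mathscr D(f)\|^2_{L^2(\Omega)}$ is not quadratic and defines no kernel. Some other kernel might nevertheless encode the law. We therefore ask whether *any* kernel, designed with full knowledge of $\mathscr D$, improves on the Sobolev rate $n^{-2s/(2s+d)}$.

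**Contributions.** We answer this question for systems of real principal type. This class contains the elliptic and the strictly hyperbolic systems, including fully nonlinear ones. The answer depends only on whether the speeds of propagation depend on the solution.

- If they do not, we construct a kernel whose space contains the solutions as a bounded set and whose effective dimension is that of a problem in $d-1$ variables (Theorem 3.3). For $d=2$, we obtain $1+O(1/s)$ variables.
- If they do, no kernel gains anything, and tuning hyperparameters gains no power of $n$ (Theorem 4.1). The lower bounds use exact solutions that are arbitrarily close to one analytic solution.

In the second case the rate of dimension $d-1$ is still attainable (Proposition 4.2), so the obstruction is specific to kernel methods.

## 2 Related works

**Rates for PIML.** Doumèche et al. (2024) prove a speed-up for $\mathscr D=d/dx$, and Doumèche et al. (2025) evaluate effective dimensions numerically. The closest result is due to Doumèche (2026), who obtains the rate of dimension $d-1$ for classes of linear elliptic and hyperbolic equations with constant coefficients. That work uses a Whitney decomposition and families of plane waves, and both devices reappear here. For nonlinear equations, it gives a lower bound in terms of the modeling error. Brogat-Motte et al. (2026) and Gogolashvili (2026) treat linear laws under spectral assumptions. Successive linearization of a PDE within a kernel method is used by Chen et al. (2021).

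**Limits of linear methods.** Linear estimators can be suboptimal on classes that are far from ellipsoids (Donoho et al., 1990; Donoho and Johnstone, 1998). In model reduction, the slow decay of Kolmogorov widths has been proved for particular transport and wave problems (Ohlberger and Rave, 2016; Greif and Urban, 2019; Rim et al., 2020; see also Hesthaven et al., 2026). These examples identify a variable speed as a source of difficulty. We are not aware of an earlier necessary and sufficient condition for a general class of equations. Approximation by libraries of subspaces goes back to Temlyakov (1998).

**Microlocal analysis.** Our main tool is the paradifferential calculus of Bony (1981), and our structural assumption is a polynomial version of that of Dencker (1982). Norms measuring the distance to a characteristic cone originate in the study of nonlinear waves (Beals, 1983; Bourgain, 1993). Lemma B.1 adapts an estimate of Koch et al. (2007). Local solvability for nonlinear equations of real principal type is due to Goodman and Yang (1988). We prove the quantitative version that we need, using the commutator method of Hörmander (1955) and the fixed-point strategy of Hörmander (1990).

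## 3 Nonlinear PIML as a kernel method

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Functions take values in $\mathbb R^r$. The density of $X$ is bounded above and away from zero on $\Omega$. The noise is $\mathcal N(0,\sigma^2\mathrm{Id})$, with $\sigma>0$, and is independent of $X$.

Fix $m\geq1$ and write $Jf=(\partial^\alpha f)_{|\alpha|\le m}$. A *law* is an operator
$$\mathscr D(f)(x)=F(x,Jf(x)),$$
where $F:\mathcal U\to\mathbb R^r$ is real-analytic on an open set $\mathcal U$ of pairs $(x,y)$, with $y=(y_\alpha)_{|\alpha|\le m}$. Let $E=\{F=0\}$. We work on a single branch of the law, meaning that each fiber $E_x=\{y:(x,y)\in E\}$ is assumed connected. The principal symbol and the characteristic cone are
$$p(x,y,\xi)=\sum_{|\alpha|=m}\partial_{y_\alpha}F(x,y)\,\xi^\alpha,\qquad \Sigma(x,y)=\{\xi\in\mathbb R^d\setminus\{0\}:\det p(x,y,\xi)=0\}.$$

**Definition 3.1 (Real principal type).** The law is of real principal type if there are a matrix $\tilde p$ and a scalar $q$, homogeneous polynomials in $\xi$ of degrees $\ell-m$ and $\ell$ with real-valued analytic coefficients on $\mathcal U$, such that, for all $\xi\ne0$,
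$$\tilde p\,p=q\,\mathrm{Id},\qquad \nabla_\xi q\ne0,\qquad q=0\iff\det p=0.$$

For a scalar equation, it suffices that $\nabla_\xi p\neq0$. For an elliptic system, one takes $q=\det p$.

**Definition 3.2 (Frozen and moving characteristics).** The characteristics are *frozen* if $\Sigma(x,y)$ does not depend on $y\in E_x$. A point $(x_0,y_0)\in E$ is *moving* if, for some $\xi_0\in\Sigma(x_0,y_0)$, the restriction of $q(x_0,\cdot,\xi_0)$ to $E_{x_0}$ has a nonzero differential at $y_0$.

A law of real principal type has frozen characteristics if and only if it has no moving point (Lemma A.1).

Throughout, $s\ge4m+2d+10$ is an integer. Given $M>0$ and a compact set $\mathcal K\subset\mathcal U$, the class of targets, assumed nonempty, is
$$\mathscr S=\{f:\ \|f\|_{H^s(\Omega)}\le M,\ \ (x,Jf(x))\in\mathcal K\text{ on }\Omega,\ \ \mathscr D(f)=0\}.$$
Set
$$\rho=s-m-\lfloor d/2\rfloor-1,\qquad d_\star=\max(d-1,\,s/\rho).$$
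The jets $Jf$ are bounded in $C^\rho$. Since $1<s/\rho<2$, we have $d_\star=d-1$ whenever $d\ge3$.

We now define the kernel. Let $B_t$ be the ball of radius $t$ centered at $0$. Fix $\chi\in C_c^\infty(B_3)$ equal to one on $B_2$, and $\chi_1\in C_c^\infty(B_5)$ equal to one on $B_4$. Cover $\Omega$ by Whitney balls $B(x_i,\delta_i)$, with $\delta_i=\min(\delta_0,\operatorname{dist}(x_i,\partial\Omega)/10)$, such that the balls $B_i^*=B(x_i,5\delta_i)$ have bounded overlap. Here $\delta_0$ is a small constant. Let $P_i$ be the $L^2(B_i^*)$ projection onto polynomials of degree less than $s$, and put
$$g_i(f)(z)=\delta_i^{d/2}\chi_1(z)\,(f-P_if)(x_i+\delta_iz).$$
Choose any $f_0\in\mathscr S$, and let $A_i$ be the paradifferential operator (see Appendix A.2) with symbol
$$\chi(z)\,q\big(x_i+\delta_iz,\,Jf_0(x_i+\delta_iz),\,\xi\big)\,(1+|\xi|^2)^{(1-\ell)/2}.\tag{1}$$
Finally, let $\mathscr H$ be the Hilbert space of functions for which
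$$\|f\|_{\mathscr H}^2=\|f\|^2_{H^s(\Omega)}+\sum_i\delta_i^{-2s}\sum_{k=1}^{\rho}\|A_i^kg_i(f)\|^2_{H^s(\mathbb R^d)}$$
is finite. It embeds in $H^s(\Omega)$, so it has a reproducing kernel $K$. This kernel depends neither on $n$ nor on the data. We denote its integral operator on $L^2(\mathbb P_X)$ by $L_K$.

**Theorem 3.3 (Kernel of nonlinear PDEs).** *Assume that the law is of real principal type, with frozen characteristics. Then*

*(i) $\mathscr S$ is a bounded subset of $\mathscr H$;*

*(ii) for $0<\lambda\le1$, $\ \operatorname{tr}\big(L_K(L_K+\lambda)^{-1}\big)\le C\lambda^{-d_\star/(2s)}\log(2/\lambda)$.*

**Proof (sketch).** The full proof is in Appendix B. To see the mechanism, consider the wave equation $\Box f=G(f)$. By induction, $\Box^kf$ is a function of the derivatives of $f$ of order at most $k$, rather than $2k$. Hence the part of $f$ at frequency $R$ and at distance $t$ from the light cone has size at most $R^{-s}t^{-k}$. This is an ellipsoidal constraint. For large $k$, it leaves about $R^{d-1}$ significant frequencies below $R$. Thus the kernel penalizes the *iterates* of the linearized operator. ∎

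## 4 Convergence rates

### 4.1 The dichotomy

An estimator is *linear* if $\hat f_n=w_0+\sum_{i=1}^nw_iY_i$, where the functions $w_i$ are square-integrable (matrix-valued for $i\ge1$) and may depend on the whole design, on the law, and on $\mathscr S$. Examples are ridge regression with any kernel, Gaussian process posterior means, and gradient descent on a quadratic risk.

Let $u_0$ be an analytic solution near a point $x_0$. By the Cauchy–Kovalevskaya theorem, every point of $E$ is of the form $(x_0,Ju_0(x_0))$. We say that $\mathscr S$ is *local at* $(x_0,u_0)$ if

- $x_0\in\Omega\subset B(x_0,\delta)$, where the radius $\delta>0$, fixed in Appendix D, depends only on the law, $s$, and $(x_0,u_0)$;
- $\|u_0\|_{H^s(\Omega)}<M$, and the jets of $u_0$ over $\bar\Omega$ lie in the interior of $\mathcal K$.

**Theorem 4.1 (Dichotomy).** *Assume that the law is of real principal type. The following bounds hold for $n$ large enough.*

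*(i) If the characteristics are frozen, then for every $\Omega$, $\mathcal K$, and $M$, the minimizer $\hat f_n$ of $\frac1n\sum_i|f(X_i)-Y_i|^2+\lambda_n\|f\|^2_{\mathscr H}$, with $\lambda_n=n^{-2s/(2s+d_\star)}$, satisfies*
$$\sup_{f^\star\in\mathscr S}\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\le C\,n^{-2s/(2s+d_\star)}\log n.$$

*(ii) Otherwise, let $(x_0,Ju_0(x_0))$ be a moving point and let $\mathscr S$ be local at $(x_0,u_0)$. Then every linear estimator satisfies*
$$\sup_{f^\star\in\mathscr S}\mathbb E\int_\Omega|\hat f_n-f^\star|^2d\mathbb P_X\ge c\,n^{-2s/(2s+d)}.$$
*Moreover, for all $L,\gamma>0$, every family of at most $n^L$ linear estimators satisfies*
$$\sup_{f^\star\in\mathscr S}\mathbb E\,\min_j\int_\Omega|\hat f_n^{(j)}-f^\star|^2d\mathbb P_X\ge c_{L,\gamma}\,n^{-2s/(2s+d)-\gamma}.$$

The first bound in (ii) is attained by the Sobolev kernel, which ignores the physics. In the second bound, the minimum is inside the expectation. It therefore covers cross-validation, marginal likelihood, and even oracle selection of finitely many hyperparameters on polynomial grids.

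**Proof (sketch).** The full proof is in Appendices B–D. Each solution carries about $R^{d-1}$ independent waves of frequency $R$, located on its own cone. At a moving point, about $R$ nearby solutions have well-separated cones. A linear estimator must accommodate all of them at once, which amounts to $R^d$ degrees of freedom. ∎

### 4.2 The obstruction is specific to kernel methods

The following estimator learns its kernel from the responses. On half of the sample, compute the Sobolev ridge estimator $\tilde f$ with parameter $n^{-2/3}$. On the other half, minimize the mean squared error plus
$$n^{-2s/(2s+d-1)}\|f\|^2_{H^s(\Omega)}+\|\mathscr D(\tilde f)+\mathscr D'(\tilde f)(f-\tilde f)\|^2_{L^2(\Omega)},\tag{2}$$
where $\mathscr D'$ denotes the linearization. Return $0$ instead if $\|\tilde f\|_{H^s}>3M+2$, or if the jets of $\tilde f$ leave a fixed compact neighborhood $\mathcal K'\subset\mathcal U$ of $\mathcal K$.

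**Proposition 4.2 (Minimax rate).** *For every law of real principal type, this estimator has risk at most $Cn^{-2s/(2s+d-1)}\log n$ on $\mathscr S$. If $\mathscr S$ is local at $(x_0,u_0)$ and $\Sigma(x_0,Ju_0(x_0))\neq\emptyset$, every estimator has worst-case risk at least $c\,n^{-2s/(2s+d-1)}$.*

On these classes, for $d\ge3$, a fixed kernel is thus minimax optimal up to a logarithm when the characteristics are frozen. At a moving point, every kernel is suboptimal by a power of $n$.

### 4.3 Kolmogorov widths

Let $d_N(\mathscr S)$ be the smallest worst-case $L^2(\Omega)$ distance from $\mathscr S$ to a linear space of dimension $N$.

**Corollary 4.3 (Kolmogorov barrier).** *For large $N$, one has $d_N(\mathscr S)\le C(N/\log N)^{-s/d_\star}$ in case (i) of Theorem 4.1, and $d_N(\mathscr S)\ge cN^{-s/d}$ in case (ii).*

## 5 Application: which laws speed up a kernel method?

We write $x=(t,x')$ and $\xi=(\xi_t,\xi')$ for evolution equations.

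**Frozen laws.** The cone of $\Box f=G(x,f,\nabla f)$ is the light cone. Theorem 4.1(i) therefore covers the nonlinear Klein–Gordon and sine-Gordon equations, as well as wave maps in coordinates. The cone of an elliptic law is empty. This covers minimal surfaces, convex solutions of $\det\nabla^2f=1$, and steady subsonic potential flow.

**Moving laws.** Theorem 4.1(ii) covers the inviscid Burgers equation, the eikonal equation, and steady supersonic potential flow. It also covers the shallow water and compressible Euler systems away from vacuum. In two or more space dimensions, with velocity $v$ and sound speed $c$, one takes
$$q=(\xi_t+v\cdot\xi')\big((\xi_t+v\cdot\xi')^2-c^2|\xi'|^2\big).$$
Systems of the form $\partial_tf+\sum_jA_j(f)\partial_jf=0$ are invariant under translations and dilations. For them, $u_0$ can be taken constant, and rescaling removes the restriction on the size of $\Omega$.

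The next examples lie outside Definition 3.1, but the same arguments apply.

**Proposition 5.1 (Viscous and inviscid flows).** *Let $d\ge3$ and let $\Omega$ be any bounded Lipschitz domain.*

*(i) If $m=2$ and $p=|\xi'|^2P(x,y)$ with $P$ invertible, the conclusion of Theorem 4.1(i) holds. This covers reaction–diffusion systems, nonlinear Schrödinger equations, and velocity–pressure pairs solving the incompressible Navier–Stokes equations.*

*(ii) On the velocity–pressure pairs of $H^s$ norm at most $M$ that solve the incompressible Euler equations, every linear estimator has worst-case risk at least $c\,n^{-2s/(2s+d)}$.*

## 6 Conclusion

For laws of real principal type, the kernel approach to PIML survives nonlinearity exactly when the solution does not affect its own characteristics. Several questions remain. We have assumed exact physics and large $s$, and we have not studied the computation of $K$. We do not prove that $d_\star$ is optimal when $d=2$, nor do we give a matching lower bound for elliptic laws. Laws with multiple characteristics are not classified beyond Proposition 5.1.

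## Appendix A. Some fundamentals

We write $\|\cdot\|_t$ for the norm of $H^t(\mathbb R^d)$, $D=-i\partial$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\Lambda=\langle D\rangle$. Constants, including those hidden in $\lesssim$, never depend on $n$, on the frequency $R$, or on the target.

### A.1 Characteristics

We use the following form of Hadamard's lemma. If $q$ is smooth on a manifold and $dq\ne0$ on $\{q=0\}$, every smooth function vanishing on $\{q=0\}$ equals $eq$ with $e$ smooth.

**Lemma A.1 (Elementary facts).** *For a law of real principal type, $\partial_yF$ is onto, $p\tilde p=q\,\mathrm{Id}$, and $\tilde p\ne0$ on $\Sigma$. The characteristics are frozen if and only if there is no moving point.*

**Proof.** The matrix $p$ is invertible for a dense set of $\xi$, which gives the first two claims. If $\tilde p$ vanished at a point of $\Sigma$, differentiating $\tilde pp=q\,\mathrm{Id}$ in $\xi$ would show that $p$ is invertible there, a contradiction.

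At a moving point, $\xi_0$ leaves the cone as $y$ varies in $E_{x_0}$. Conversely, suppose there is no moving point, and let $y(t)$ be a smooth path in the manifold $E_x$. The function $\partial_t[q(x,y(t),\xi)]$ vanishes wherever $q$ does, so it equals $e(t,\xi)q$. By this linear differential equation, the zero set of $q$ does not depend on $t$. Since $E_x$ is connected, the characteristics are frozen. ∎

### A.2 Paradifferential calculus

For $k\in\mathbb N$, let $\Gamma^\mu_k$ be the space of matrix symbols such that $\|\partial_\xi^\alpha a(\cdot,\xi)\|_{W^{k,\infty}}\le C_\alpha\langle\xi\rangle^{\mu-|\alpha|}$ for all $\alpha$. The paradifferential operator $T_a$ is obtained from $a(z,D)$ by smoothly removing from $a(\cdot,\xi)$ the frequencies larger than a small multiple of $\langle\xi\rangle$. It equals $a(D)$ when $a$ does not depend on $z$. For a real function $b(z)$, the operator $T_b$ preserves real functions. An operator has *order* $\mu$ if it is bounded from $H^{t+\mu}$ to $H^t$ for all $t$.

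The following facts are classical (Bony, 1981; Métivier, 2008, Chapters 5–6). All bounds are uniform on bounded sets of symbols and of functions $b$, $N$, $Y$.

**(P1)** If $a\in\Gamma_k^\mu$ and $a'\in\Gamma_k^{\mu'}$, then $T_a$ has order $\mu$, and $T_aT_{a'}-\sum_{|\alpha|<k}T_{\partial_\xi^\alpha a\,D_z^\alpha a'/\alpha!}$ has order $\mu+\mu'-k$. If $k\ge1$, then $T_a^*-T_{a^*}$ has order $\mu-1$.

**(P2)** If $b\in W^{k,\infty}$ and $|t|+1<k$, then $b-T_b$ maps $H^t$ to $H^{t+1}$. If $b\in C_c^\infty$, then $b-T_b$ has every order.

**(P3)** Let $N(z,y)$ be smooth and compactly supported, with $N(z,0)=0$. If $t>k+d/2$ and $Y\in H^t$ is real, then $\mathrm{Rem}(Y)=N(\cdot,Y)-T_{\partial_yN(\cdot,Y)}Y$ satisfies $\|\mathrm{Rem}(Y)\|_{t+k}\lesssim\|Y\|_t$.

The derivative of $\mathrm{Rem}$ at $Y$ in the direction $Y'$ is the remainder associated with the function $(y,y')\mapsto\partial_yN(z,y)y'$, and it is linear in $Y'$. Applying (P3) to this function, truncated for large $y'$, gives on bounded sets
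$$\|\mathrm{Rem}(Y+Y')-\mathrm{Rem}(Y)\|_{t+1}\lesssim\|Y'\|_t,\qquad t>1+d/2.\tag{3}$$

Let $\Psi_k^\mu$ be the class of operators equal to $\sum_{j<k}T_{a_j}$, with $a_j\in\Gamma^{\mu-j}_{k-j}$, up to an operator of order $\mu-k$. By (P1), $\Psi_k^\mu\Psi_k^{\mu'}\subset\Psi_k^{\mu+\mu'}$, and the leading symbols $a_0$ multiply. An element of $\Psi^\mu_k$ whose leading symbol vanishes belongs to $\Psi_{k-1}^{\mu-1}$.

### A.3 Ridge regression

The next lemma is a variant of the analysis of Caponnetto and De Vito (2007). Consider a penalty $\mathrm{pen}(f)=\|\mathcal Bf-\beta\|^2$, where $\mathcal B$ is linear with values in a Hilbert space. Assume that it is defined on a space $H\subset H^s(\Omega)$, complete for $\|f\|_H=\|\mathcal Bf\|$, and that $\|f\|_H^2\ge\lambda\|f\|_{H^s}^2$ with $n^{-2}\le\lambda\le1$. Set
$$\|f\|_*^2=\|f\|_H^2+\|f\|^2_{L^2(\mathbb P_X)},\qquad \nu(x)=\sup_{\|f\|_*\le1}|f(x)|^2,\qquad Z=\sup_{\|f\|_*\le1}\frac1n\sum_i\varepsilon_i\cdot f(X_i).$$
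The Gagliardo–Nirenberg inequality gives $\nu\lesssim\lambda^{-d/(2s)}$. Any orthonormal basis $(e_j)$ for $\|\cdot\|_*$ satisfies $\sum_j|e_j(x)|^2\le r\nu(x)$. In particular, the effective dimension $\sum_j\|e_j\|^2_{L^2(\mathbb P_X)}$ is at most $r\,\mathbb E\nu(X)$.

**Lemma A.2 (Risk bound).** *Let $f^\star\in H$, and let $\hat f$ be the penalized least-squares estimator. Outside an event of probability at most $2\exp(-cn^{1-2d/s})$, which depends only on the design,*
$$\Big|\frac1n\sum_i|f(X_i)|^2-\|f\|^2_{L^2(\mathbb P_X)}\Big|\le\frac12\|f\|_*^2\quad\text{for all }f\in H,\tag{4}$$
*and $\|\hat f-f^\star\|_*\le2Z+2\,\mathrm{pen}(f^\star)^{1/2}$. Moreover,*
$$\mathbb E\|\hat f-f^\star\|^2_{L^2(\mathbb P_X)}\lesssim\mathrm{pen}(f^\star)+\frac{1+\mathbb E\nu(X)}n.$$

**Proof.** Relative to $\|\cdot\|_*$, the quadratic forms $f\mapsto|f(X_i)|^2$ have Hilbert–Schmidt norm at most $r\sup\nu\lesssim n^{d/s}$. Hoeffding's inequality in Hilbert spaces (Pinelis, 1994) gives (4). The error $\Delta=\hat f-f^\star$ satisfies the normal equation
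$$\frac1n\sum_i|\Delta(X_i)|^2+\|\Delta\|_H^2=\frac1n\sum_i\varepsilon_i\cdot\Delta(X_i)-\langle\mathcal Bf^\star-\beta,\mathcal B\Delta\rangle.$$
Under (4), the left side is at least $\|\Delta\|_*^2/2$, which proves the second claim. Next, $\mathbb E(Z^2\mid X_1,\dots,X_n)\le r\sigma^2n^{-2}\sum_i\nu(X_i)$. On the exceptional event, the same equation gives $\lambda\|\Delta\|_{H^s}^2\le\frac1n\sum_i|\varepsilon_i|^2+\mathrm{pen}(f^\star)$, whose contribution is negligible. ∎

## Appendix B. The kernel of a nonlinear law

### B.1 A pointwise bound

Let $A$ have the symbol (1) on a ball $B(x,5\delta)\subset\Omega$, with $\delta\le1$. In this subsection, $f_0$ is any function with bounded $H^s$ norm and with jets in a fixed compact subset of $\mathcal U$. The symbol is then real, scalar, and bounded in $\Gamma^1_\rho$.

**Lemma B.1 (Gain of one dimension).** *Let $R\ge1$ and $\tau\in[0,s]\setminus\{d-1\}$. If $\|g\|_0\le1$, $\|g\|_s\le R^s$, and $\|Ag\|_\tau\le R^\tau$, then $\sup_{B_1}|g|^2\lesssim R^{\max(d-1,\tau)}$.*

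**Proof.** Let $v=\psi(hD)g$, with $h=2^{-j}$, be a Littlewood–Paley block of $g$. We will show that, for $z_0\in B_1$,
$$|v(z_0)|^2\lesssim h^{1-d}\|v\|_0\big(\|Av\|_0+\|v\|_0\big).\tag{5}$$

*Step 1: Summation.* We have $\|v\|_0\lesssim\min(1,(hR)^s)$. By (P1), the commutator $[A,h^{-\tau}\psi(hD)]$ has order $\tau$ uniformly in $h$, so $\|Av\|_0+\|v\|_0\lesssim(hR)^\tau$. Thus (5) gives
$$|v(z_0)|^2\lesssim h^{1-d}(hR)^\tau\min(1,(hR)^s).$$
The square roots form geometric series on both sides of $h=1/R$, and the low-frequency block is bounded. This proves the lemma, given (5).

*Step 2: Factorization.* Let $a_0$ be the symbol (1) with $|\xi|$ in place of $\langle\xi\rangle$. By (P2), $hAv=a_0(z,hD)v+O(h\|v\|_0)$ in $L^2$. Moreover, $|a_0|+|\nabla_\xi a_0|\ge c$ for $z\in B_2$ and $|\xi|\asymp1$.

Consider symbols that are bounded and Lipschitz in $z$, together with all their $\xi$-derivatives, and compactly supported in $\xi$. For these, $b(z,hD)$ is bounded on $L^2$, and products and adjoints are given by products and conjugates of symbols up to $O(h)$. This follows by expanding in Fourier series in $\xi$ and applying Schur's test.

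Split $v$ into boundedly many pieces $\psi_1(hD)v$, each $\psi_1$ being supported in a small ball. Let $\zeta$ be a cutoff of small support, equal to one near $z_0$. After permuting coordinates, write $\xi=(\xi_1,\xi')$. Then
$$\zeta(z)\psi_1(\xi)\big(\xi_1-\omega(z,\xi')\big)=e(z,\xi)\,a_0(z,\xi),$$
with $\omega$ real and with $\omega$ and $e$ of the above type. Indeed, if $a_0$ stays away from zero on the support, we take $\omega=0$. Otherwise, $\omega$ is the root given by the implicit function theorem. Consequently, $u=\zeta\psi_1(hD)v$ satisfies
$$\|(hD_1-\omega(z,hD'))u\|_0\lesssim h(\|Av\|_0+\|v\|_0).$$

*Step 3: Energy estimate.* The operator $\omega(z,hD')$ is self-adjoint on $L^2(\mathbb R^{d-1})$ up to $O(h)$. Differentiating $\|u(z_1,\cdot)\|^2_{L^2}$ in $z_1$ and integrating therefore gives
$$\sup_{z_1}\|u(z_1,\cdot)\|_{L^2}^2\lesssim\|v\|_0(\|Av\|_0+\|v\|_0).$$
On the hyperplane through $z_0$, the function $\psi_1(hD)v$ is reproduced by convolution with $h^{1-d}k(\cdot/h)$, for some Schwartz function $k$. The part multiplied by $1-\zeta$ contributes $O(\|v\|_0)$ at $z_0$, by the decay of $k$. The Cauchy–Schwarz inequality applied to the other part gives (5). ∎

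### B.2 Proof of Theorem 3.3

*Step 1: Paralinearization.* Fix $f\in\mathscr S$ and a Whitney ball, with center $x$ and radius $\delta$. Put $g=\delta^{-m-d/2}g_i(f)$. Poincaré's inequality gives
$$\|g_i(f)\|_s\lesssim\delta^s\|f\|_{H^s(B_i^*)},\tag{6}$$
so that $\|g\|_s\lesssim\delta$. On $B_4$, we have $Jf(x+\delta z)=Y_0(z)+Y(z)$, where
$$Y_0(z)=(JP_if)(x+\delta z),\qquad Y=(\delta^{m-|\alpha|}\partial^\alpha g)_{|\alpha|\le m}.$$

Since $P_i$ reproduces polynomials, $P_if$ is bounded in $C^{m+\rho}(B_i^*)$. Hence $\partial^\beta Y_0=O(\delta^{|\beta|})$ for $|\beta|\le\rho$. As $Y_0$ is a polynomial of degree less than $s$, its higher derivatives are $O(\delta^\rho)$ and vanish from order $s$ on. Because $\rho\ge s/2$, we get $\partial^\beta Y_0=O(\delta^{|\beta|/2})$ for every $\beta$.

For $\delta_0$ small, $F_0(z)=F(x+\delta z,Y_0(z))$ is well defined on $B_4$. By the chain rule, its derivatives of order $2s$ are $O(\delta^s)$. Also $|F_0|\lesssim|Y|$, since $\mathscr D(f)=0$. Interpolation yields
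$$\|\chi F_0\|_{2s}\lesssim\mathfrak e:=\|g\|_s+\delta^s.$$
Apply (P3) to $N(z,y)=\chi(z)\big(F(x+\delta z,Y_0(z)+y)-F_0(z)\big)$, truncated outside a fixed small neighborhood of $y=0$. Since $N(\cdot,Y)=-\chi F_0$, we obtain
$$\|\mathcal Pg\|_{s-m+\rho}\lesssim\mathfrak e,\qquad \mathcal P=\sum_{|\alpha|\le m}\delta^{m-|\alpha|}\,T_{\chi\,\partial_{y_\alpha}F}\,\partial^\alpha,$$
where the coefficients are evaluated along $f$. The operator $\mathcal P$ belongs to $\Psi^m_\rho$ and has leading symbol $i^m\chi p$.

*Step 2: Use of the frozen cone.* The triples $(x,y,y')$ with $y,y'\in E_x$ form a submanifold. On it, $q(x,y,\xi)$ and $q(x,y',\xi)$ have the same zeros. Hadamard's lemma gives
$$q(x,y',\xi)=e(x,y,y',\xi)\,q(x,y,\xi),$$
with $e$ smooth and homogeneous of degree zero in $\xi$. Extend $e$ smoothly off the submanifold. Evaluate it at $y=Jf$ and $y'=Jf_0$, and evaluate $\tilde p$ along $f$. The symbol $c=i^{-m}\chi_1e\,\tilde p\,\langle\xi\rangle^{1-\ell}$, cut off near $\xi=0$, is bounded in $\Gamma^{1-m}_\rho$. For large $\xi$, the operators $T_c\mathcal P$ and $A=A_i$ have the same leading symbol. Therefore
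$$Ag=Q_1g+w_1,\qquad Q_1=A-T_c\mathcal P\in\Psi^0_{\rho-1},\qquad\|w_1\|_{s+\rho-1}\lesssim\mathfrak e.$$

*Step 3: Iteration.* Suppose that $k<\rho$ and that $A^kg=Q_kg+w_k$, with $Q_k\in\Psi^0_{\rho-k}$ and $\|w_k\|_{s+\rho-k}\lesssim\mathfrak e$. Then
$$A^{k+1}g=\big([A,Q_k]+Q_kQ_1\big)g+\big(Q_kw_1+Aw_k\big).$$
Since $A$ is scalar, $[A,Q_k]\in\Psi^0_{\rho-k-1}$, and the induction continues. Thus $\|A^kg\|_s\lesssim\mathfrak e$ for $k\le\rho$. By (6),
$$\delta_i^{-2s}\|A_i^kg_i(f)\|_s^2\lesssim\|f\|^2_{H^s(B_i^*)}+\delta_i^d.$$
Summing over $i$ proves (i).

*Step 4: Interpolation.* Now let $f\in\mathscr H$, $g=g_i(f)$, and $\tau=s/\rho>1$. Define $I_k=\sum_{j=0}^k\|A^jg\|_{k\tau}$. We claim that $I_k^2\lesssim I_{k-1}I_{k+1}$ for $1\le k<\rho$. For the terms with $j<k$, this is Sobolev interpolation. For $j=k$, write
$$\|A^kg\|^2_{k\tau}=\langle A^{k-1}g,\ A^*\Lambda^{2k\tau}A^kg\rangle.$$
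This is legitimate because $A^{k-1}g$ and $A^kg$ belong to $H^s$ and $2k\tau\le2s-2$. By (P1), $A^*\Lambda^{2k\tau}-\Lambda^{2k\tau}A$ has order $2k\tau$, and the claim follows. Hence
$$\|Ag\|_\tau\lesssim I_0^{1-1/\rho}I_\rho^{1/\rho}.$$

*Step 5: Effective dimension.* Let $\lambda=R^{-2s}$, $\|\cdot\|_H^2=\lambda\|\cdot\|^2_{\mathscr H}$, and $\|f\|_*\le1$. If $\delta_iR\ge1$, then $I_0\lesssim1$ and $I_\rho\lesssim(\delta_iR)^s$. Lemma B.1 thus applies with $\delta_iR$ in place of $R$. Since $|P_if|^2\lesssim\delta_i^{-d}$, we get $|f|^2\lesssim\delta_i^{-d}(\delta_iR)^{d_\star}$ on $B(x_i,\delta_i)$. Combined with $\nu\lesssim R^d$, this gives
$$\nu(x)\lesssim R^d\big(1+R\operatorname{dist}(x,\partial\Omega)\big)^{d_\star-d}.\tag{7}$$
The set of points within distance $t$ of a Lipschitz boundary has volume $O(t)$. Therefore $\mathbb E\nu(X)\lesssim R^{d_\star}\log(2R)$, which proves (ii). ∎

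### B.3 Proofs of the upper bounds of Section 4

Theorem 4.1(i) follows from Lemma A.2, Theorem 3.3(i), and (7).

For Corollary 4.3, Theorem 3.3(ii) shows that $L_K$ has at most $CR^{d_\star}\log(2R)$ eigenvalues above $R^{-2s}$. Every bounded subset of $\mathscr H$ lies within $CR^{-s}$ of the span of the corresponding eigenfunctions.

We turn to Proposition 4.2. For the pilot $\tilde f$, the variable $Z$ of Lemma A.2 is, conditionally on the design, the norm of a Gaussian vector with second moment $O(n^{-5/6})$. Outside an event of probability $O(n^{-1})$, we therefore have $Z\le n^{-1/3}$, and
$$\|\tilde f\|_{H^s}\le3M+2,\qquad\|\tilde f-f^\star\|_{L^2}\lesssim n^{-1/3}.$$
Since $m+d/2+1\le s/4$, interpolation gives $\|\tilde f-f^\star\|_{C^m}\lesssim n^{-1/4}$. The pilot is then accepted, and by Taylor's formula the second term of (2) at $f^\star$ is $O(n^{-1})$. On the exceptional event, either the output is $0$ or this term is bounded.

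Now condition on an accepted pilot, and let $R=n^{1/(2s+d-1)}$. The norm associated with (2) is
$$\|f\|_H^2=R^{-2s}\|f\|_{H^s}^2+\|\mathscr D'(\tilde f)f\|_{L^2}^2.$$
Suppose that $\|f\|_*\le1$ and $\delta_iR\ge1$, and put $g=\delta_i^{d/2}\chi_1f(x_i+\delta_i\cdot)$. Then $\|g\|_0\lesssim1$ and $\|g\|_s\lesssim(\delta_iR)^s$. Define $\mathcal P$, $c$, and $A$ along $\tilde f$, with $e=1$. By (P2) with $t=-m$, we have $\|\mathcal Pg\|_{1-m}\lesssim1$. Since $A-T_c\mathcal P$ has order zero, $\|Ag\|_0\lesssim1$. Lemma B.1 with $\tau=0$ gives (7) with $d-1$ in place of $d_\star$, and Lemma A.2 concludes. ∎

## Appendix C. From approximate to exact solutions

From now on, $x_0=0$ and $y_0=Ju_0(0)$. The Cauchy problem need not be well posed, so exact solutions have to be obtained in another way.

**Lemma C.1 (Correction).** *For every small enough $\delta>0$, there are $c,C>0$ with the following property. Let $R\ge1$, and let $u$ satisfy, on $B_{4\delta}$,*
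$$\|u-u_0\|_{H^s}\le c,\qquad\|u-u_0\|_{H^{s+1}}\le cR,\qquad\mathfrak e:=\|\mathscr D(u)\|_{H^{s-m+1}}\le c/R.$$
*Then there is $w$ such that $\|w\|_{H^s}\le CR\,\mathfrak e$ and $\mathscr D(u+w)=0$ on $B_\delta$.*

**Proof.** *Step 1: Rescaling.* Let $p_0,\tilde p_0,q_0$ be the symbols at $(0,y_0)$. Under the substitution $u=u_0+\delta^{m+1}U(x/\delta)$, the function $\delta^{-1}\mathscr D(u)$ becomes
$$\mathcal G(U)=p_0(\partial)U+\delta N(z,JU).$$
Here $N(z,0)=0$, and Taylor's formula shows that $N$ is bounded in $C^\infty$ on bounded sets, uniformly in small $\delta$. Make $N$ compactly supported, without changing it for $z\in B_3$ and for $y$ in a ball containing the jets of all $U$ with $\|U\|_s\le2$. After a cutoff outside $B_3$, and for $c$ small, the given function $u$ corresponds to $U_0$ with
$$\|U_0\|_s\le1,\qquad \|U_0\|_{s+1}\le R,\qquad \mathfrak e':=\|\chi\mathcal G(U_0)\|_{s-m+1}\le C_\delta\,\mathfrak e.$$
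Define
$$\mathcal L_U=p_0(\partial)+\delta T_{\partial_yN(\cdot,JU)}J,\qquad W=\Lambda^{s-m}(1+\Lambda/R),$$
$$\|w\|_{(R)}=\|W\Lambda^{m-1}w\|_0\asymp\|w\|_{s-1}+R^{-1}\|w\|_s.$$
We claim that, for $\|U\|_s\le2$ and real $G\in H^{s-m+1}$, there is a real $w$ such that
$$\mathcal L_Uw=G\ \text{ on }B_1,\qquad\|w\|_{(R)}\lesssim\|WG\|_0.\tag{8}$$
Here and below, the implicit constants do not depend on $\delta$.

*Step 2: Reduction to a scalar symbol.* Let $\tilde p_U$ and $q_U$ be $\tilde p$ and $q$ evaluated along $u_0+\delta^{m+1}U(\cdot/\delta)$ for $z\in B_3$, and joined by a cutoff to $\tilde p_0$ and $q_0$ outside $B_4$. They differ from $\tilde p_0$ and $q_0$ by $O(\delta)$ in $\Gamma_2^{\ell-m}$ and $\Gamma_2^\ell$. By (P1), (P2), and Lemma A.1, there is an operator $\mathcal R$, uniformly of order $\ell-1$, such that
$$\chi\,\mathcal L_UT_{\tilde p_U}=i^m\chi\,(T_{q_U}+\delta\mathcal R).$$
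Put $a=q_U\langle\xi\rangle^{1-\ell}$, $a_0=q_0\langle\xi\rangle^{1-\ell}$, and
$$\mathcal A=W(T_{q_U}+\delta\mathcal R)W^{-1}\Lambda^{1-\ell}.$$
Apply (P1) separately to the two terms of $W$, and use that $a$ is real. This shows that $\mathcal A$, $\mathcal A^*$, and $T_a^*$ all differ from $T_a$ by operators of norm $O(\delta)$ on $L^2$.

*Step 3: A priori estimate.* Let $\varphi\in C_c^\infty(B_1)$ and $\Phi=W^{-1}\varphi$. Multiplication by $\chi z_j$ is bounded for the norm $\|W\cdot\|_0$, uniformly in $R$, and hence for the dual norm. Commuting $z_j$ with $W^{-1}$ then gives
$$\||z|\Phi\|_0\lesssim\|\Phi\|_0.\tag{9}$$
The gradient of $q_0|\xi|^{1-\ell}$ does not vanish: use Definition 3.1 on the cone and Euler's identity off it. So $|\nabla a_0|\ge c$ for large $\xi$.

For $t\ge1$, let $\mathcal M=\sum_j\chi(z/t)\,z_j\,(\partial_ja_0)(D)$, an operator of order zero. The leading symbol of $i[a_0(D),\mathcal M]$ is $|\nabla a_0|^2$ plus a finite sum of products $b(z)b'(\xi)$. These factors are bounded uniformly in $t$, and $b$ is supported in $\{|z|\ge t\}$. By (9) and (P1),
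$$\operatorname{Re}\langle i[T_a,\mathcal M]\Phi,\Phi\rangle\ge(c-C/t-C_t\delta)\|\Phi\|_0^2-C_t\|\Phi\|_0\|\Phi\|_{-1}.$$
The left side is at most $C_t(\|T_a\Phi\|_0+\delta\|\Phi\|_0)\|\Phi\|_0$. Fixing $t$ large and then taking $\delta$ small, we obtain
$$\|\Phi\|_0\lesssim\|T_a\Phi\|_0+\|\Phi\|_{-1}.$$

The set $\{\|\Phi\|_0\le1,\ \||z|\Phi\|_0\le C\}$ is compact in $H^{-1}$, and $a_0(D):H^{-1}\to H^{-2}$ is continuous and injective. Hence, for every $\epsilon>0$,
$$\|\Phi\|_{-1}\le\epsilon\|\Phi\|_0+C_\epsilon\|a_0(D)\Phi\|_{-2}\le(\epsilon+C'_\epsilon\delta)\|\Phi\|_0+C_\epsilon\|T_a\Phi\|_0.$$
Choosing $\epsilon$ and then $\delta$ small, we conclude that $\|\Phi\|_0\lesssim\|\mathcal A^*\Phi\|_0$.

The linear form $\mathcal A^*\Phi\mapsto\langle\varphi,G\rangle$ therefore has norm at most $C\|WG\|_0$. By the Hahn–Banach theorem, there is $V$ with $\|V\|_0\lesssim\|WG\|_0$ and $W^{-1}\mathcal AV=G$ on $B_1$. Since $\mathcal L_U$ is real, $w=\operatorname{Re}(i^{-m}T_{\tilde p_U}W^{-1}\Lambda^{1-\ell}V)$ satisfies (8).

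*Step 4: Fixed point.* Let $\mathcal C$ be the set of real $w$ with $\|w\|_{(R)}\le C_1\mathfrak e'$. Given $C_1$, choose $c$ so small that $\|w\|_s\le1$ on $\mathcal C$. For $U=U_0+w$, we have
$$\mathcal G(U)-\mathcal L_Uw=\mathcal G(U_0)+\delta\,T_{\partial_yN(\cdot,JU)-\partial_yN(\cdot,JU_0)}JU_0+\delta\big(\mathrm{Rem}(JU)-\mathrm{Rem}(JU_0)\big).$$
Let $G(w)$ be the right side with $\chi\mathcal G(U_0)$ in place of $\mathcal G(U_0)$. We have $\|Jw\|_\infty\lesssim\|w\|_{(R)}$ and $\|WJU_0\|_0\lesssim1$. Together with (3) for $t=s-m-1$ and $t=s-m$, this gives
$$\|WG(w)\|_0\lesssim\mathfrak e'+\delta\|w\|_{(R)}.$$
By (8), for $C_1$ large and $\delta$ small, the convex set
$$\{w'\in\mathcal C:\ \mathcal L_{U_0+w}\,w'=-G(w)\text{ on }B_1\}$$
is nonempty for every $w\in\mathcal C$.

The set $\mathcal C$ is convex, and it is compact and metrizable for the weak topology of $H^s$. Weak convergence of $w$ implies locally uniform convergence of $Jw$, hence convergence of $\mathcal L_{U_0+w}$ in operator norm. The set-valued map above therefore has a closed graph. The Kakutani–Fan–Glicksberg theorem provides a fixed point, which satisfies $\mathcal G(U_0+w)=0$ on $B_1$. Undoing the rescaling completes the proof. ∎

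## Appendix D. Lower bounds

### D.1 A combinatorial lemma

Given $b\ge1$, call $T\subset\mathbb R^k$ an *$i$-graph* if $|\theta-\theta'|_\infty\le b|\theta_i-\theta_i'|$ for all $\theta,\theta'\in T$.

**Lemma D.1 (Large graphs in dense sets).** *Let $b,j,t$ be positive integers. If $\mathcal Z\subset\{0,\dots,b^j-1\}^k$ contains no $i$-graph of cardinality $t^j$, for any $i\le k$, then $|\mathcal Z|/b^{jk}\le(2jt/b)^k$.*

**Proof.** Expansions in base $b$ identify the grid with the leaves of a tree of height $j$, each step revealing the next digit of all $k$ coordinates. Call a leaf *$i$-good* if it lies in $\mathcal Z$. Call an inner node $i$-good if its $i$-good children carry at least $2t$ distinct digits in coordinate $i$.

Suppose that the root is $i$-good. Starting from it, select at each node $t$ good children whose $i$th digits differ pairwise by at least $2$. This produces $t^j$ points of $\mathcal Z$. If two of them separate at the digit of weight $b^l$, then $|\theta_i-\theta_i'|\ge b^l$ and $|\theta-\theta'|_\infty\le b^{l+1}$. They thus form an $i$-graph, which is excluded.

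Hence, for every $i$, the path to any point of $\mathcal Z$ has a step from a node that is not $i$-good to one that is. At this step, the $i$th digit lies in a set of fewer than $2t$ values, determined by the earlier steps. There are $j^k$ choices for the depths of these $k$ steps. For each choice, a uniformly random leaf meets all $k$ constraints with probability at most $(2t/b)^k$. ∎

### D.2 Solutions far from affine spaces

Distances in this section are measured in $L^2(\Omega)$.

**Proposition D.2 (Hard families).** *Let $\mathscr S$ be local at $(0,u_0)$, and let $R$ be large. In each case below, there is a finitely supported probability $\pi$ on $\mathscr S$ with the stated property.*

*(a) If $\Sigma(0,y_0)\ne\emptyset$: every ball of radius $cR^{-s}$ has mass at most $e^{-cR^{d-1}}$, and some ball of radius $CR^{-s}$ has mass at least $e^{-CR^{d/4}\log R}$.*

*(b) If $(0,y_0)$ is moving: $\pi\{\operatorname{dist}(f,\mathcal V)\le cR^{-s}\}\le1/4$ for every affine space $\mathcal V$ of dimension at most $cR^d$.*

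*(c) If $(0,y_0)$ is moving, and $\gamma\in(0,1/2)$ and $L'>0$ are fixed: $\pi\{\operatorname{dist}(f,\mathcal V)\le R^{-s-\gamma}\}\le R^{-L'}$ for every affine space $\mathcal V$ of dimension at most $R^{d-\gamma}$.*

**Proof.** Take $\xi_0\in\Sigma(0,y_0)$, chosen as in Definition 3.2 in cases (b) and (c). After a generic rotation, $q(0,y_0,e_1)\ne0$ and $\partial_{\xi_1}q(0,y_0,\xi_0)\ne0$. Write $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$. Near $(0,y_0,\xi_0)$, the cone is then a graph $\xi_1=\omega(x,y,\xi')$.

*Step 1: Backgrounds.* Since $p(0,y_0,e_1)$ is invertible, the law can be solved locally for $\partial_1^mf$. The remaining components of the jet are coordinates on $E_x$. On $\{x_1=0\}$, they are derivatives of the Cauchy data $(\partial_1^lf)_{l<m}$.

At a moving point, $\omega(0,\cdot,\xi_0')$ has a nonzero derivative with respect to one of these coordinates, say $y_*$. Given $k$, choose distinct points $x^1,\dots,x^k\in\Omega\cap\{x_1=0\}$ so close to $0$ that this remains true at each $(x^i,Ju_0(x^i))$. By Hermite interpolation, there are polynomial Cauchy data $H_i$ for which $y_*=1$ at $x^i$, while all the other coordinates at $x^1,\dots,x^k$ vanish. Add $\sum_i\theta_iH_i$ to the Cauchy data of $u_0$.

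For $|\theta|_\infty\le\theta_0$, the Cauchy–Kovalevskaya theorem gives solutions $u_\theta$, analytic in $(x,\theta)$. The radius of existence depends only on bounds for the data on a fixed complex neighborhood. It is therefore independent of $k$ and of the $H_i$, provided that $\theta_0$ is small. By construction, for $\eta$ near $\xi_0'$,
$$\omega(x^i,Ju_\theta(x^i),\eta)\text{ depends only on }(\theta_i,\eta),\text{ and its }\theta_i\text{-derivative is bounded away from }0.\tag{10}$$
In case (a), we simply take $k=1$, $x^1=0$, and $\theta=0$.

*Step 2: Waves.* We use geometric optics (Lax, 1957). Let $\phi=\phi_{\theta,\eta}$ solve
$$\partial_1\phi=\omega(x,Ju_\theta,\nabla_{x'}\phi),\qquad\phi|_{x_1=0}=\eta\cdot x'.$$
Let $\tilde{\mathcal L}=\tilde p(x,Ju_\theta,\partial)$. The operator $\mathscr D'(u_\theta)\tilde{\mathcal L}$ has the scalar principal symbol $q$. Its transport equations are thus linear ordinary differential equations along curves transversal to $\{x_1=0\}$. Solve sufficiently many of them, starting from a vector outside the kernel of $\tilde p(0,y_0,\xi_0)$, which exists by Lemma A.1. Applying $R^{m-\ell}\tilde{\mathcal L}$ to the result gives
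$$v_{\theta,\eta}=\operatorname{Re}\big(\alpha_{\theta,\eta}\,e^{iR\phi_{\theta,\eta}}\big),\qquad\|\mathscr D'(u_\theta)v_{\theta,\eta}\|_{C^s}\lesssim R^{-d},$$
where $\alpha_{\theta,\eta}$ is bounded in $C^\infty$. On a small ball, we also have $|\alpha_{\theta,\eta}|\ge c$, $|\nabla\phi|\ge c$, and $\|\partial_\eta\nabla_{x'}\phi-\mathrm{Id}\|<1/2$.

We fix $\delta$ such that Lemma C.1 applies, the radius of Step 1 exceeds $5\delta$, and the above holds near $\bar B_{5\delta}$ for $\theta=0$. By smooth dependence on parameters, these properties persist for $\theta_0$ small. Thus $\delta$ depends neither on $k$ nor on $\Omega$.

*Step 3: Almost orthogonality.* Let $1\le b\le R^{1/(8d)}$ and $\varrho=c_1/b$, with $c_1$ small. Set
$$I=\{\eta\in R^{-1}\mathbb Z^{d-1}:|\eta-\xi_0'|\le\varrho\},\qquad\zeta_i(x)=\zeta\big((x-x^i)/\varrho\big),$$
where $0\le\zeta\le1$ is a fixed bump function. For $c_1$ small, $\zeta_i$ is supported in $\Omega$. One integration by parts gives $\|\zeta_iv_{\theta,\eta}\|^2_{L^2}\ge c\varrho^d$.

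For fixed $\theta$, the phase $\phi_{\theta,\eta}-\phi_{\theta,\eta'}$ has gradient at least $|\eta-\eta'|/2$, and all its derivatives are $O(|\eta-\eta'|)$. Nonstationary phase and Schur's test give, for any signs $\beta_\eta$,
$$\Big\|\sum_{\eta\in I}\beta_\eta v_{\theta,\eta}\Big\|_{H^l(B_{4\delta})}\lesssim R^l|I|^{1/2},\qquad0\le l\le s+1.\tag{11}$$

We claim that, for every $i$-graph $T\subset R^{-1}\mathbb Z^k\cap[0,\theta_0]^k$,
$$\sum_{\theta\in T}\sum_{\eta\in I}\langle g,\zeta_iv_{\theta,\eta}\rangle^2\lesssim\|g\|^2_{L^2}\quad\text{for all }g.\tag{12}$$
Indeed, let $\Delta=|\theta_i-\theta_i'|+|\eta-\eta'|$. All derivatives of $\phi_{\theta,\eta}-\phi_{\theta',\eta'}$ are $O(b\Delta)$. By (10), its gradient at $x^i$ is at least $c\Delta$. For $c_1$ small, it is therefore at least $c\Delta/2$ on the support of $\zeta_i$. After rescaling by $\varrho$, nonstationary phase bounds the inner product of the two localized complex waves by $C\varrho^d(1+R\varrho\Delta)^{-d-1}$. The points $(R\theta_i,R\eta)$ are distinct elements of $\mathbb Z^d$, so the rows of the Gram matrix have bounded sums. This proves (12).

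*Step 4: Exact solutions.* Let $\epsilon=c_2R^{-s}|I|^{-1/2}$ and $V=\epsilon\sum_\eta\beta_\eta v_{\theta,\eta}$. Then $\|V\|_{C^m}\lesssim R^{m-s+(d-1)/2}$, and (11) gives $\|V\|_{H^l}\lesssim c_2R^{l-s}$. By Taylor's formula and Moser's product estimate,
$$\|\mathscr D(u_\theta+V)\|_{H^{s-m+1}}\lesssim R^{-s}+\|V\|_{C^m}\|V\|_{H^{s+1}}\lesssim R^{-2-3s/4},$$
where we used $s\ge4m+2d+10$. For $c_2$ and $\theta_0$ small, Lemma C.1 provides
$$f_{\theta,\beta}=u_\theta+V+w\in\mathscr S,\qquad\|w\|_{H^s}\lesssim R^{-1-3s/4}.$$
Let $\mathcal W$ be the space of piecewise polynomials of degree less than $s$ on a grid of mesh $R^{-1/4}$. It has dimension $O(R^{d/4})$, and $\operatorname{dist}(w,\mathcal W)\lesssim R^{-s-1}$.

We let $\pi$ be the law of $f_{\theta,\beta}$, where $\beta$ is uniform and $\theta$ is independent and uniform on a set $\Theta$ specified in Step 6.

*Step 5: Captured backgrounds.* Let $\dim\mathcal V\le N$, where $N\ge R^{d/4}$. Let $\Pi_i$ be the orthogonal projection onto $\zeta_i\operatorname{span}(\mathcal V\cup\mathcal W)$, a space of dimension $O(N)$. Say that $\theta$ is *$i$-captured* if
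$$\sum_\eta\|\Pi_i(\zeta_iv_{\theta,\eta})\|_{L^2}^2\ge\frac12\sum_\eta\|\zeta_iv_{\theta,\eta}\|_{L^2}^2.$$
Summing (12) over an orthonormal basis of the range of $\Pi_i$ shows that the number of $i$-captured points in an $i$-graph is at most
$$CN/(\varrho^d|I|)\lesssim Nb^{2d-1}R^{1-d}.\tag{13}$$

Suppose that $\theta$ is not $i$-captured, for some $i$. The function $\beta\mapsto\|(\mathrm{Id}-\Pi_i)\zeta_i(u_\theta+V)\|_{L^2}$ is convex, and it is $C\epsilon$-Lipschitz by (12). Its second moment is at least $c\epsilon^2\varrho^d|I|$. By the inequality of Talagrand (1988), it deviates from its median by more than $a$ with probability at most $4e^{-ca^2/\epsilon^2}$. Moreover, it exceeds $\operatorname{dist}(f_{\theta,\beta},\mathcal V)$ by at most $CR^{-s-1}$. Therefore
$$\mathbb P_\beta\big\{\operatorname{dist}(f_{\theta,\beta},\mathcal V)\le cR^{-s}b^{-d/2}\big\}\le4\exp(-cR^{d-1}b^{1-2d}).\tag{14}$$

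*Step 6: Conclusion.* For (a), take $b=1$, $\Theta=\{0\}$, and $\mathcal V$ a point. Since $d/4<d-1$, (13) shows that $0$ is not captured, and (14) gives the first claim. The corrections $w$ lie within $CR^{-s-1}$ of a bounded subset of $\mathcal W$, so they are covered by $e^{CR^{d/4}\log R}$ balls of radius $R^{-s}$. As $\|V\|_{L^2}\lesssim R^{-s}$, the second claim follows.

For (b), take $k=b=1$ and $\Theta=R^{-1}\mathbb Z\cap[0,\theta_0]$, which is itself a $1$-graph. If $N=cR^d$ with $c$ small, (13) shows that at most $|\Theta|/8$ points are captured. Inequality (14) handles the others.

For (c), take
$$j=\lceil4d/\gamma\rceil,\qquad k>2jL'/\gamma,\qquad b=\lfloor(\theta_0R)^{1/j}\rfloor,\qquad\Theta=R^{-1}\{0,\dots,b^j-1\}^k.$$
Then $b^{2d}\le R^{\gamma/2}$. With $N=R^{d-\gamma}$, the bound (13) is less than $t^j$ for some integer $t\lesssim bR^{-\gamma/(2j)}$. By Lemma D.1, the points that are $i$-captured for every $i$ have proportion $O(R^{-k\gamma/(2j)})=o(R^{-L'})$. Inequality (14) again handles the others. ∎

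The lower bound of Corollary 4.3 follows from (b).

### D.3 Proof of Theorem 4.1(ii)

Condition on a design satisfying (4) with $\|\cdot\|_H=n^{-1}\|\cdot\|_{H^s}$, an event of probability $1-o(1)$. Let $Sf=(f(X_i))_{i\le n}\in\mathbb R^{nr}$. Diagonalize the form $\|\cdot\|^2_{H^s}$ in $L^2(\Omega)$, and let $\Pi$ be the projection onto the eigenvalues at most $n^2$. By (4),
$$\|S\Pi\|\le C_1\sqrt n,\qquad|S(\mathrm{Id}-\Pi)f|\lesssim n^{-1/2}\quad\text{for }f\in\mathscr S.$$
Write a linear estimator as $\hat f=w_0+\mathsf WY$, with $\mathsf W:\mathbb R^{nr}\to L^2(\Omega)$. Put $t=1/(2C_1\sqrt n)$ and fix an integer $N$.

*Case 1: $\mathsf W$ has more than $N$ singular values above $t$.* Project on the first $N$ left singular vectors. Anderson's inequality and a chi-square tail bound give, for every target,
$$\mathbb P\{\|\hat f-f^\star\|_{L^2}^2\le\sigma^2t^2N/2\}\le e^{-N/16}.$$

*Case 2: $\mathsf W=\mathsf W_1+\mathsf W_2$, with $\operatorname{rank}\mathsf W_1\le N$ and $\|\mathsf W_2\|\le t$.* The operator $\mathsf G=\mathrm{Id}-\mathsf W_2S\Pi$ has an inverse of norm at most $2$. Let $\mathcal V=\mathsf G^{-1}(w_0+\operatorname{ran}\mathsf W_1)$. This affine space has dimension at most $N$ and depends only on the design. We have
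$$\hat f-f^\star=(w_0+\mathsf W_1Y-\mathsf Gf^\star)+\mathsf W_2S(\mathrm{Id}-\Pi)f^\star+\mathsf W_2\varepsilon.$$
Project onto the orthogonal complement of $\operatorname{ran}\mathsf W_1$. The first two terms become a deterministic vector of norm at least $\operatorname{dist}(f^\star,\mathcal V)/2-C/n$. The component of $\mathsf W_2\varepsilon$ along this vector is a centered Gaussian variable of variance at most $\sigma^2t^2$. Hence, if $\operatorname{dist}(f^\star,\mathcal V)\ge a\ge8C/n$,
$$\mathbb P\{\|\hat f-f^\star\|_{L^2}\le a/4\}\le e^{-cna^2}.$$

Now let $R=n^{1/(2s+d)}$, and draw $f^\star$ from $\pi$, independently of the design and the noise.

For a single estimator, use Proposition D.2(b), with $N=\lfloor cR^d\rfloor$ and $a=cR^{-s}$. With probability at least $3/4-o(1)$, the squared error is at least $c\min(a^2,N/n)\asymp n^{-2s/(2s+d)}$.

For $n^L$ estimators, we may assume $\gamma<1/2$. Use Proposition D.2(c), with $L'>(2s+d)L$, $N=\lfloor R^{d-\gamma}\rfloor$, and $a=R^{-s-\gamma}$. The total probability of the exceptional events is at most
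$$n^L\big(R^{-L'}+e^{-N/16}+e^{-cR^{d-2\gamma}}\big)=o(1).$$
Outside them, all the squared errors are at least $cR^{-2s-2\gamma}$.

In both cases, the supremum over $\mathscr S$ dominates the average over $\pi$, and the norms of $L^2(\Omega)$ and $L^2(\mathbb P_X)$ are equivalent. ∎

### D.4 Proof of the lower bound of Proposition 4.2

By Proposition D.2(a), some ball of radius $CR^{-s}$ contains $e^{cR^{d-1}}$ elements of $\mathscr S$ that are $cR^{-s}$-separated. The Kullback–Leibler divergences between the corresponding sample distributions are $O(nR^{-2s})$. Take $R=C'n^{1/(2s+d-1)}$ with $C'$ large, and apply Fano's inequality (Tsybakov, 2009, Chapter 2). ∎

## Appendix E. Proof of Proposition 5.1

*(i)* Take $\tilde p=P^{-1}$ and $q=|\xi'|^2$, so that $e=1$ in Appendix B.2. The only remaining use of the condition $\nabla_\xi q\ne0$ is in the proof of (5), which we now establish directly.

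Let $u=\psi_1(hD)(\chi v)$, where $\psi_1$ is supported in an annulus and equals one near the support of $\psi$. Then $u(z_0)=v(z_0)+O(\|v\|_0)$ and $\|h\Delta_{x'}u\|_0\lesssim\|Av\|_0+\|v\|_0$. Since $\xi'$ has at least two components, for every $a>0$,
$$\int_{|\xi|\le C/h}\frac{d\xi}{a^2+h^2|\xi'|^4}\lesssim h^{2-d}\int_{\mathbb R^2}\frac{d\eta}{a^2+h^2|\eta|^4}\lesssim\frac{h^{1-d}}a.$$
The Cauchy–Schwarz inequality in Fourier space gives
$$|u(z_0)|^2\lesssim h^{1-d}\big(a\|u\|_0^2+a^{-1}\|h\Delta_{x'}u\|_0^2\big).$$
Optimizing over $a$ proves (5).

A Navier–Stokes solution with velocity $v$, pressure $\varpi$, and viscosity $\mu>0$ satisfies
$$\partial_tv+v\cdot\nabla v+\nabla\varpi-\mu\Delta v=0,\qquad\Delta\varpi+\operatorname{tr}\big((\nabla v)^2\big)=0.$$
This system has the required form, so its class $\mathscr S$, for $\mathcal K$ large enough, contains the Navier–Stokes solutions of norm at most $M$.

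*(ii)* Let $(\tau,\eta)\in\mathbb Z\times\mathbb Z^{d-1}$ satisfy $R\le|\eta|\le2R$ and $|\tau|\le c_0R$, and let $e_\eta$ be a unit vector orthogonal to $\eta$. The shear flow
$$v=\frac{\tau\eta}{|\eta|^2}+c_0R^{-s}e_\eta\cos(\eta\cdot x'-\tau t),\qquad\varpi=0,$$
solves the Euler equations. Its $H^s$ norm is at most $M$ when $c_0$ is small.

There are at least $cR^d$ such pairs $(\tau,\eta)$. The functions $e_\eta\cos(\eta\cdot x'-\tau t)$ satisfy Bessel's inequality in $L^2(\Omega)$, with a constant independent of $R$, and their norms are bounded below. Project them on the span of an affine space $\mathcal V$ and of the constants. If $\dim\mathcal V\le c'R^d$ with $c'$ small, at most a quarter of them retain half of their squared norm. The uniform distribution on these flows therefore has property (b) of Proposition D.2, and the argument of Appendix D.3 applies without change. ∎
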